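# Local Sorting with O(n + Entropy) Expected Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *local sorting* problem the $n$ vertices of a known graph hold distinct keys, and every edge must be oriented from its smaller key to its larger one. We prove that for every graph and every known distribution on the order of the keys, $O(n+H)$ expected comparisons suffice, where $H$ is the entropy of the orientation. Neither term can be dropped. It follows that if the orientation is promised to lie in a set $\Gamma$, a randomized algorithm finds it with $O(n+\log|\Gamma|)$ expected comparisons on every such input. Up to a constant factor, this extends Fredman's theorem on the information-theoretic bound from the complete graph to all graphs.

As a consequence, a deterministic algorithm that makes arbitrarily many comparisons in each of $R$ rounds, and has $L$ possible transcripts, can be simulated with $O(Rn+\log L)$ expected comparisons. We also show that for arbitrary nonnegative edge weights, $O(n\log(1/\epsilon))$ deterministic comparisons orient all but an $\epsilon$ fraction of the weight. Throughout, any two keys may be compared and only comparisons are counted.

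**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Decision trees, entropy, local sorting, set maxima

## 1. Introduction

A comparison problem with $N$ possible answers requires $\log N$ comparisons, and it is an old question when this count is close to the truth. The question bears directly on running times. Pettie and Ramachandran [2002] showed that the time complexity of the minimum spanning tree (MST) problem equals its decision-tree complexity. Khanna, Putterman, and Song [2026] recently showed that the latter is linear (see Zadeh [2026]).

The basic general result is due to Fredman [1976]. If the order of $n$ keys is known to be one of $N$ permutations, then $\log N+2n$ comparisons identify it. Moran and Yehudayoff [2016] give the corresponding bound in terms of entropy. These results need each candidate answer to specify the *entire* order. In MST and related problems an answer specifies only some of the relations among the keys, and the bounds we know of were obtained one problem at a time. Komlós [1985] treated MST verification. Goddard et al. [1993] gave optimal randomized algorithms for the set maxima problem of Graham et al. [1980], and for local sorting with no prior information. Miltersen [2026] recently solved set maxima, for $n$ sets, with $O(n\log\log n)$ deterministic comparisons.

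In this article we prove a theorem of Fredman's type for an arbitrary fixed set of relations. Let $G$ be any graph on the keys and $\Gamma$ any set of acyclic orientations of $G$. If the true orientation lies in $\Gamma$, we find it with $O(n+\log|\Gamma|)$ expected comparisons. Fredman's theorem is the case of a complete graph. The local sorting problem of Goddard et al. is the case in which $\Gamma$ contains every acyclic orientation.

Neither earlier argument gives the general bound. Fredman inserts each key into a sorted list of the previous keys. We cannot afford such a list, since one orientation may be consistent with $n^{\Omega(n)}$ orders. One could instead verify the majority orientation repeatedly, using set maxima. But each verification costs $\Theta(n)$ comparisons and is guaranteed only to halve $\Gamma$, which gives $O(n\log|\Gamma|)$.

Our algorithm runs batches of verifications at many scales. Every batch either gains information in proportion to its cost, or makes the untested keys more predictable. We measure the second kind of progress by a potential of total size $O(n)$.

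The main theorem has two limitations. It bounds an expectation, so it gives no deterministic worst-case bound. It also requires the graph to be fixed in advance. For adaptive algorithms we pay $O(n)$ per round, and so we do not settle the information-theoretic bound for general comparison trees or for minimum-weight matroid bases.

Section 2 collects the known results that we use. Section 3 contains the key lemma and the prediction procedure. Section 4 gives the algorithm and its analysis. Section 5 removes the input distribution and derives two consequences. Section 6 proves the deterministic bound. Sections 7 and 8 discuss related techniques and open problems.

## 2. Preliminaries

The input is a known graph $G=(V,E)$ with $|V|=n$. We identify each vertex with its key. Keys are distinct, and logarithms are to base 2. Define a matrix $X$ by setting $X_{ab}=1$ if $ab\in E$ and $a<b$, and $X_{ab}=0$ otherwise. Local sorting is the problem of finding $X$.

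We write $X[A,B]$ for the submatrix with rows $A$ and columns $B$, and $X_a(T)$ for row $a$ restricted to the columns $T$. The sets $A$ and $B$ may overlap. Note that $X[A,B]$ and $X[B,A]$ determine each other. We pad sets to convenient sizes with isolated dummy vertices, which are never compared.

Through Section 4, the order of the keys is drawn from a known distribution, and $H(X)$ is the Shannon entropy of $X$.

**2.1. Tests and Set Maxima.** A *test* is a triple $(a,T,x)$ with $x\in\{0,1\}^T$. It *passes* if $X_a(T)=x$ and *fails* otherwise. We answer tests with the following result.

**Lemma 2.1** [Goddard et al. 1993]. *Given at most $q$ nonempty subsets of a set of at most $q$ keys, a Las Vegas algorithm finds the maximum of every subset with $O(q)$ expected comparisons, for every order of the keys.*

**Corollary 2.2.** *Any $q$ tests whose column sets lie in a common set of at most $q$ keys can be answered with $O(q)$ expected comparisons.*

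*Proof.* A test $(a,T,x)$ with a 1 at a nonneighbor of $a$ fails. Otherwise $x$ divides the neighbors of $a$ in $T$ into those claimed to be smaller than $a$ and those claimed to be larger. Two applications of Lemma 2.1 find the maximum of each set of the first kind and the minimum of each set of the second kind. Each test then needs at most two more comparisons. □

Our algorithm accesses the input only through tests. Its *record* consists of its random choices and the outcomes of its tests so far. The coins and comparisons used inside Corollary 2.2 are discarded and are not part of the record. We write $\mathcal H$ for the entropy of $X$ conditioned on the current record. Test outcomes are functions of $X$, so a batch of tests decreases $\mathcal H$, in expectation, by the entropy of its outcomes.

**2.2. Prediction Error.** For a finite random variable $Y$, let $\operatorname{err}(Y)=1-\max_y\Pr[Y=y]$. Let $\operatorname{err}(Y\mid Z)$ be the least error probability of a rule that guesses $Y$ from $Z$. We use four elementary facts.

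(a) $\operatorname{err}(Y\mid Z,Z')\le\operatorname{err}(Y\mid Z)$.

(b) $\operatorname{err}(Y)\le\operatorname{err}(Y,Y')\le\operatorname{err}(Y)+\operatorname{err}(Y')$.

(c) $\operatorname{err}(Y,Y_1,\dots,Y_j)\le\operatorname{err}(Y)+\sum_i\operatorname{err}(Y_i\mid Y)$.

(d) If $Y'$ is a single bit, then $1-\operatorname{err}(Y,Y')\ge(1-\operatorname{err}(Y))/2$.

For (c), guess $Y$ and feed that guess to the best rule for each $Y_i$. For (d), extend the likeliest value of $Y$ by the likelier bit.

Below, $\operatorname{err}$ is always computed conditionally on the current record. By (a), its expectation does not increase as the record grows. By Jensen's inequality the same holds for $\sqrt{\operatorname{err}}$.

**2.3. VC Dimension.** The *VC dimension* of a set $\mathcal F\subseteq\{0,1\}^I$ is the largest number of coordinates on which $\mathcal F$ takes all possible patterns. Here $I$ is finite, and we identify vectors with subsets of $I$.

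**Lemma 2.3** [Haussler et al. 1994]. *Let $\mathcal F$ have VC dimension $d$, and join two members of $\mathcal F$ when they differ in exactly one coordinate. This graph has an orientation in which every out-degree is at most $d$.*

**Lemma 2.4** [Haussler and Welzl 1987; Blumer et al. 1989]. *Let $\mathcal F$ have VC dimension at most $d$, where $d\ge1$. For every probability measure on $I$ and every $0<\delta<1/2$, some set of $O((d/\delta)\log(1/\delta))$ points meets every member of $\mathcal F$ of measure at least $\delta$.*

## 3. A Key Lemma and Procedure

**3.1. A Sampling Lemma.** We first show that a typical entry of a submatrix can be guessed from the other entries.

**Lemma 3.1.** *For any nonempty sets of keys $R$ and $C$, there is a rule that guesses each entry of $X[R,C]$ from its other entries and that, for every order of the keys, is wrong on at most $|R|+|C|$ entries.*

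*Proof.* Let $\mathcal F$ be the set of possible values of $X[R,C]$. View its positions as the edges of a bipartite graph on disjoint copies of $R$ and $C$. Any $|R|+|C|$ positions contain a cycle $a_1b_1a_2b_2\cdots a_jb_ja_1$. If a position on the cycle is not an edge of $G$, its entry is constant. Otherwise the pattern that asserts $a_1<b_1<a_2<\dots<b_j<a_1$ never occurs. Hence $\mathcal F$ has VC dimension less than $|R|+|C|$.

Orient the graph of Lemma 2.3. Given all entries but one, either a single member of $\mathcal F$ fits or two adjacent members do. In the first case guess that member, and in the second guess the head of the edge. The number of wrong guesses is the out-degree of the true matrix. □

For the rest of this section, $s\ge256$ is a power of 16, and $A$ and $B$ are sets with $|A|=s$ and $|B|=s/16=2^D$. We choose a uniformly random set $A'\subseteq A$ of size $s/256$ and, independently, a uniformly random listing of $B$. For $0\le d\le D$, let $B_d$ consist of the first $|B|/2^d$ keys in the listing, and let $B_{D+1}=\emptyset$. For $a\in A$ define

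$$e_d(a)=\sum_{c\in B_d\setminus B_{d+1}}\operatorname{err}\bigl(X_{ac}\mid X_a(B_{d+1})\bigr).$$

This is the expected number of mistakes made in extending row $a$ from $B_{d+1}$ to $B_d$.

**Lemma 3.2.** *At any stopping time at which the record determines $X[A',B]$, we have $\mathrm E\sum_{a\in A}e_d(a)\le17s$ for every $d$. The expectation includes the choice of $A'$ and of the listing.*

*Proof.* Rows in $A'$ contribute nothing. Choose $a$ uniformly from $A\setminus A'$ and $c$ uniformly from $B_d\setminus B_{d+1}$. Put $R=A'\cup\{a\}$ and $C=B_{d+1}\cup\{c\}$. The record and $X_a(B_{d+1})$ determine every entry of $X[R,C]$ other than $X_{ac}$, so we may guess $X_{ac}$ by Lemma 3.1.

Given $X$, $R$, and $C$, the pair $(a,c)$ is uniform on $R\times C$. The guess is therefore wrong with probability at most $1/|R|+1/|C|$. The set $B_d\setminus B_{d+1}$ has at most $|C|$ keys, and also at most $|B|\le16|R|$ keys. Hence $\mathrm E\,e_d(a)\le16+1$. □

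**3.2. The Predict Procedure.** Fix the constants

$$\gamma=2^{-10},\qquad \sigma=\gamma/30,\qquad W=\sum_{d\ge0}(d+27)\,2^{-d/3}.$$

A *level* is a pair $(d,\ell)$ with $0\le d\le D$ and $0\le\ell\le d+26$. The random column set $T_{d,\ell}$ contains all of $B_{d+1}$, and contains each key of $B_d\setminus B_{d+1}$ independently with probability $2^{-\ell}$. Define

$$r_{d,\ell}(a)=\mathrm E_{T\sim T_{d,\ell}}\operatorname{err}(X_a(T)).$$

In particular, $r_{d,0}(a)=\operatorname{err}(X_a(B_d))$. We set $r_{D+1,0}(a)=0$.

Row $a$ is *tuned* to level $(d,\ell)$ if $\gamma\le r_{d,\ell}(a)\le2\gamma$. It is *irregular* if $e_d(a)>\gamma\,2^{d+26}$ for some $d$. Both notions depend on the current record.

**Lemma 3.3.** *If $\operatorname{err}(X_a(B))\ge\gamma$, then row $a$ is irregular or is tuned to some level.*

*Proof.* Suppose $a$ is not irregular. Fact (c) gives

$$r_{d,d+26}(a)\le r_{d+1,0}(a)+2^{-(d+26)}e_d(a)\le r_{d+1,0}(a)+\gamma .$$

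Now take a sample of $T_{d,\ell-1}$ and assign each of its keys outside $B_{d+1}$ to one of two parts by a fair coin. Each part, together with $B_{d+1}$, is distributed as $T_{d,\ell}$. So fact (b) gives $r_{d,\ell-1}(a)\le2r_{d,\ell}(a)$.

List the levels by decreasing $d$, and for each $d$ by decreasing $\ell$. The last level has value $r_{0,0}(a)\ge\gamma$. By the two inequalities, the first level with value at least $\gamma$ has value at most $2\gamma$. □

The next lemma shows that a random test on a tuned row has an uncertain outcome.

**Lemma 3.4.** *Let $a$ be tuned to $(d,\ell)$, and write $\rho(T)=\operatorname{err}(X_a(T))$. Then $\mathrm E_{T\sim T_{d,\ell}}\bigl[\sqrt{\rho(T)}-\rho(T)\bigr]\ge\sigma$.*

*Proof.* By (b), the function $\rho$ is monotone and subadditive. In particular $\rho(B_{d+1})\le2\gamma<1/4$. By Markov's inequality, $\Pr[\rho(T)\ge1/4]\le8\gamma$. We claim that $\Pr[\rho(T)\ge7/8]\le(8\gamma)^2$.

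Build $T$ from $B_{d+1}$ by deciding the other keys one at a time. Let $T_1$ be the first partial set with $\rho(T_1)\ge1/4$. It exists with probability at most $8\gamma$, and by (d) it satisfies $\rho(T_1)\le5/8$. If $\rho(T)\ge7/8$, subadditivity gives $\rho(T\setminus T_1)\ge1/4$. Given $T_1$, the set $T\setminus T_1$ can be coupled to lie inside a fresh sample of $T_{d,\ell}$. So this second event has conditional probability at most $8\gamma$, which proves the claim.

It follows that the sets with $\rho(T)<7/8$ contribute at least $\gamma-64\gamma^2\ge\gamma/2$ to $\mathrm E\,\rho(T)$. For these sets $\sqrt\rho-\rho\ge(\sqrt{8/7}-1)\rho\ge\rho/15$. For all other sets $\sqrt\rho-\rho\ge0$. □

Call level $(d,\ell)$ *crowded* if at least $\gamma s\,2^{-d/3}/W$ rows are tuned to it. The procedure is shown in Figure 1. Ties are broken by a fixed rule.

```
Predict(A, B)
    While some level (d, l) is crowded
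        R := the rows tuned to (d, l)
        q := |B_d|
        Draw q independent tests (a, T, x), where
            a is uniform in R,
            T is a sample of T_{d,l}, and
            x is the likeliest value of X_a(T) given the record
        Answer the q tests in one batch and record the outcomes
```

*Fig. 1. The Predict procedure.*

**Lemma 3.5.** *Predict halts with probability 1 and makes $O(s+\Delta)$ expected comparisons, where $\Delta$ is the expected decrease in $\mathcal H$ during its execution.*

*Proof.* Define the potential

$$\Phi=\sum_{a\in A}\ \sum_{(d,\ell)}2^{-d/3}\ \mathrm E_{T\sim T_{d,\ell}}\sqrt{\operatorname{err}(X_a(T))}.$$

We have $0\le\Phi\le Ws$, and no term of $\Phi$ increases in expectation. An iteration costs $O(q)$ expected comparisons by Corollary 2.2, since all its column sets lie in $B_d$. We show that it decreases $\mathcal H+\Phi$ by at least $\kappa q$ in expectation, where $\kappa=\min\{\sigma^2,\gamma\sigma/(2W)\}$.

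Condition on the record at the start of the iteration. Let $\tau_1,\dots,\tau_q$ be the tests and $Y_1,\dots,Y_q$ their outcomes. For the analysis, draw one more test $\tau_{q+1}=(a,T,x)$ from the same distribution, with outcome $Y_{q+1}$. Let

$$h=H(Y_{q+1}\mid\tau_1,\dots,\tau_{q+1},Y_1,\dots,Y_q).$$

The tests are independent and identically distributed, and are independent of $X$. By symmetry, and because conditioning reduces entropy, every term in the chain rule for $H(Y_1,\dots,Y_q\mid\tau_1,\dots,\tau_q)$ is at least $h$. So $\mathcal H$ decreases by at least $qh$ in expectation. If $h\ge\sigma^2$, we are done.

Suppose $h<\sigma^2$. Let $\rho$ and $\rho'$ be the values of $\operatorname{err}(X_a(T))$ before and after the iteration. Let $p$ be the probability that $\tau_{q+1}$ fails, given $\tau_{q+1}$ and the record after the iteration. Then $\rho'\le p$ and $\mathrm E\,p=\mathrm E\,\rho$. The binary entropy of $p$ has expectation $h$ and is at least $4p(1-p)$. Since $\sqrt p\le p+\sqrt{p(1-p)}$, we obtain

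$$\mathrm E\sqrt{\rho'}\ \le\ \mathrm E\,\rho+\frac{\sqrt h}{2}\ \le\ \mathrm E\sqrt\rho-\frac\sigma2,$$

where the last step uses Lemma 3.4. So the terms of $\Phi$ that belong to level $(d,\ell)$ and to the rows in $R$ decrease in expectation by at least

$$2^{-d/3}\,|R|\,\frac\sigma2\ \ge\ \frac{\gamma\sigma}{2W}\,s\,2^{-2d/3}\ \ge\ \kappa q .$$

Summing over any finite number of iterations bounds the expected total of the batch sizes by $1/\kappa$ times the initial value of $\mathcal H+\Phi$. Hence the procedure halts with probability 1, and the expected total is at most $(Ws+\Delta)/\kappa$. □

**Lemma 3.6.** *If the record determines $X[A',B]$ when Predict starts, then $\mathrm E\sum_{a\in A}\operatorname{err}(X_a(B))\le3\gamma s$ when it halts. The expectation is taken as in Lemma 3.2.*

*Proof.* By Lemma 3.3, every row has error less than $\gamma$, is tuned, or is irregular. Rows of the first kind contribute at most $\gamma s$. No level is crowded, so by the definition of $W$ at most $\gamma s$ rows are tuned. By Lemma 3.2 and Markov's inequality, the expected number of irregular rows is at most

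$$\sum_{d\ge0}\frac{17s}{\gamma\,2^{d+26}}=\frac{34s}{\gamma\,2^{26}}\le\gamma s. \qquad\square$$

## 4. The Algorithm

The algorithm finds $X[A,B]$ in three stages. It first solves a random sample of the rows recursively. It then runs Predict and tests its best guess for every row. Finally, it solves the rows that failed recursively. Each recursive call exchanges the roles of rows and columns, so both dimensions shrink.

```
LocalSort(A, B)             [ |A| = s is a power of 16, |B| = s/16 ]
    If s = 16 then test each entry of X[A, B] and return
    Choose A' and the listing of B as in Section 3.1
    LocalSort(B, A')
    Predict(A, B)
    In one batch, test each row X_a(B) against its likeliest value
    Z := the rows whose test failed
    Split Z into ceil(256|Z|/s) sets Z_i, each padded to size s/256
    For each i, LocalSort(B, Z_i)
```

**Theorem 4.1.** *For every graph on $n$ vertices and every known distribution on the order of the keys, $X$ can be found with $O(n+H(X))$ expected comparisons.*

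*Proof.* By induction, the record determines $X[A,B]$ when LocalSort$(A,B)$ returns. Indeed, each row either passes its last test or is solved by a recursive call.

Condition on the record at the start of a call. By Lemma 3.6, $\mathrm E|Z|\le3\gamma s\le s/256$. So the expected number of sets $Z_i$ is at most 2, and the expected number of recursive calls is at most 3.

By Corollary 2.2 and Lemma 3.5, there is an absolute constant $c$ such that the expected cost outside the recursive calls is at most $cs+c\Delta_0$. Here $\Delta_0$ is the expected decrease in $\mathcal H$ during Predict.

We claim that the whole call has expected cost at most $2cs+c\Delta$, where $\Delta$ is the expected decrease in $\mathcal H$ during the call. This holds for $s=16$ if $c$ is large enough. For larger $s$, Predict and the recursive calls occupy disjoint periods of time, and $\mathcal H$ does not increase in expectation between them. Their expected decreases therefore sum to at most $\Delta$. Apply the induction hypothesis to each recursive call, conditioned on the record at its start. The expected cost is then at most

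$$cs+3\cdot2c\,\frac{s}{16}+c\Delta\ \le\ 2cs+c\Delta .$$

Finally, let $s$ be the least power of 16 with $s\ge16n$, and let $A$ and $B$ both be $V$ padded to the required sizes. Then $s=O(n)$ and $\Delta\le H(X)$. □

Both terms are needed. The term $H(X)$ is a lower bound for every graph and distribution. For the term $n$, take a star, fix an order in which the center is smallest, and move one uniformly random leaf below the center. The entropy is $\log(n-1)$. All comparisons agree with the fixed order until the moved leaf takes part in one, so finding it takes $\Omega(n)$ expected comparisons.

## 5. Removing the Input Distribution

The minimax theorem turns Theorem 4.1 into a guarantee for each individual input.

**Theorem 5.1.** *Let $\Gamma$ be a set of acyclic orientations of $G$, with positive weights $\mu$ that sum to at most 1. There is a Las Vegas algorithm that, on every input whose orientation $X$ lies in $\Gamma$, finds $X$ with $O(n+\log(1/\mu(X)))$ expected comparisons. In particular, $O(n+\log|\Gamma|)$ expected comparisons suffice.*

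*Proof.* Let $K$ be the constant in Theorem 4.1, and let $\Pi$ be the set of orders whose orientation lies in $\Gamma$. Consider the following finite zero-sum game. One player chooses a decision tree that is correct on $\Pi$ and never repeats a comparison. The other chooses an order in $\Pi$. The first player pays the number of comparisons made, minus $K\log(1/\mu(X))$.

Let $\nu$ be a distribution with full support on $\Pi$. By Gibbs' inequality, $H_\nu(X)\le\mathrm E_\nu\log(1/\mu(X))$. Fixing the coins in Theorem 4.1 therefore gives a tree whose expected payment is at most $Kn$. By continuity, such a tree exists for every distribution on $\Pi$. The minimax theorem now gives a distribution on trees whose expected payment is at most $Kn$ against every order. □

An *$R$-round algorithm* is a deterministic algorithm that, in each of at most $R$ rounds, makes an arbitrary set of comparisons chosen from the outcomes of earlier rounds. Its *transcript* is the list of all outcomes.

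**Corollary 5.2.** *The transcript of an $R$-round algorithm on $n$ keys with $L$ possible transcripts can be computed with $O(Rn+\log L)$ expected comparisons on every input.*

*Proof.* The comparisons in a round form a graph, and the possible outcomes of the round are acyclic orientations of it. Weight each outcome by the fraction of the currently possible transcripts that contain it, and apply Theorem 5.1. Along the true transcript these weights multiply to $1/L$. □

The next corollary extends the optimal bound for sorting a sequence with $k$ inversions [Guibas et al. 1977] to all graphs.

**Corollary 5.3.** *Given a proposed orientation of $G$, all $k$ wrongly oriented edges can be found with $O(n\log(2+k/n))$ expected comparisons. The number $k$ need not be known.*

*Proof.* Two orientations with equal in-degrees differ on a union of directed cycles, so an acyclic orientation is determined by its in-degrees. Let $\Gamma_j$ be the set of acyclic orientations that differ from the proposal on at most $2^jn$ edges. Their in-degree vectors lie within $\ell_1$-distance $2^{j+1}n$ of that of the proposal. Hence

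$$|\Gamma_j|\le2^n\binom{2^{j+1}n+n}{n}=2^{O((j+1)n)}.$$

Give each acyclic orientation the weight $2^{-j-1}/|\Gamma_j|$, for the least $j\ge0$ such that $\Gamma_j$ contains it, and apply Theorem 5.1. □

For example, take a basis of a known matroid on $n$ elements, and let $G$ join each pair of elements that can be exchanged. Corollary 5.3 lists all $k$ exchanges that reduce the weight of the basis. It uses $O(n)$ expected comparisons whenever $k=O(n)$.

## 6. A Deterministic Bound

We now show that a linear number of deterministic comparisons orients most edges of any graph, under any weighting. This section does not use Sections 3–5. A relation is *proved* if it follows by transitivity from the comparisons made.

**Theorem 6.1.** *For any nonnegative weights on the pairs of $n$ keys and any $0<\epsilon\le1/2$, there is a deterministic decision tree of depth $O(n\log(1/\epsilon))$ such that, on every input, the pairs whose order is not proved carry at most an $\epsilon$ fraction of the weight.*

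The proof replaces the endpoints of each pair by nearby keys from a small set, and then recurses on that set.

**6.1. Projection.** An *interval* is a set of keys that are consecutive in the true order.

**Lemma 6.2.** *Let $0<\eta<1/2$, and for each key $a$ let $D_a$ be a distribution on $V$. There are sets $N_a\subseteq V$ of total size at most $M=O(n\eta^{-2}\log(1/\eta))$ with the following property. For every order, fewer than $\eta n$ keys $a$ have an interval that avoids $N_a$ and has $D_a$-measure at least $\eta$.*

*Proof.* Consider the subsets $\{(a,b):u_a<w_b\}$ of $V\times V$, for real vectors $u$ and $w$. Any $2n$ pairs contain a bipartite cycle. No such subset contains exactly the alternate pairs on that cycle, since this would give $u_{a_1}<w_{b_1}\le u_{a_2}<\dots\le u_{a_1}$. So the family has VC dimension less than $2n$. The same is true with the inequality reversed. By Sauer's lemma, the intersections $\{(a,b):u_a<w_b<v_a\}$ form a family of VC dimension $O(n)$.

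Give the pair $(a,b)$ the measure $D_a(b)/n$, and apply Lemma 2.4 with $\delta=\eta^2$. Let $N_a$ consist of the keys $b$ for which $(a,b)$ is chosen. If at least $\eta n$ keys had intervals as described, those intervals would together form a member of the family that has measure at least $\eta^2$ and contains no chosen pair. This is a contradiction. □

A *claim* is an ordered pair $(a,b)$. It is *true* if $a\le b$.

**Lemma 6.3.** *Given weighted claims of total weight at most 1, and $0<\epsilon\le1$, we can use $O(n\epsilon^{-3})$ comparisons to find a set $P$ of at most $n/32$ keys and a partial map $p:V\to P$ with these properties:*

*(i) Whenever $p(a)$ is defined, $a\le p(a)$ is proved.*

*(ii) Apart from claims of total weight at most $\epsilon$, each true claim $(a,b)$ is either proved, or has $p(a)$ defined and $p(a)\le b$.*

*Proof.* Fix an integer constant $t$ with $(1+\ln t)/t\le1/64$, and let $\eta=\epsilon/(t+128)$. Call $a$ *heavy* if the claims $(a,\cdot)$ have total weight more than $64/n$. There are at most $n/64$ heavy keys. We put each of them in $P$ and set $p(a)=a$.

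Let $D_a$ be the distribution of $b$ induced by the weights of the claims $(a,b)$, or any distribution if these weights are all zero. Take the sets $N_a$ of Lemma 6.2. For each nonheavy $a$ with $|N_a|\le M/(\eta n)$, sort $N_a\cup\{a\}$. The total cost is $O(n\eta^{-2}\log^2(1/\eta))=O(n\epsilon^{-3})$.

If at least $t$ keys of a sorted $N_a$ exceed $a$, let $S_a$ be the $t$ smallest of them. Some set of at most $n/64$ keys meets every $S_a$. To see this, choose each key with probability $(\ln t)/t$ and add one key from every set that is missed. The expected size is at most $n(1+\ln t)/t$. Add such a set to $P$, and choose $p(a)\in S_a\cap P$. Property (i) holds.

At most $\eta n$ keys have $|N_a|>M/(\eta n)$, and fewer than $\eta n$ keys are exceptional in Lemma 6.2. The claims of the nonheavy keys among these weigh at most $128\eta$.

Now let $a$ be any other nonheavy key. The keys of $N_a$ divide the remaining keys above $a$ into intervals, each of $D_a$-measure less than $\eta$. A true claim $(a,b)$ with $b\in N_a\cup\{a\}$ is proved. Any other true claim $(a,b)$ violates (ii) only if $b$ lies in one of the first $t$ of these intervals. This also covers the case in which $p(a)$ is undefined, since there are then at most $t$ intervals. The total exceptional weight is therefore at most $(128+t)\eta=\epsilon$. □

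**6.2. Proof of Theorem 6.1.** Given claims of total weight at most 1, we first show how to prove all the true claims except for weight $\delta$.

Apply Lemma 6.3 with error $\delta/4$. Replace each claim $(a,b)$ by $(p(a),b)$, and discard it if $p(a)$ is undefined. Then apply the mirror image of the lemma to the second components, again with error $\delta/4$. The resulting claims $(p(a),p'(b))$ involve at most $n/16$ keys. Recurse on them with error $\delta/2$.

The relations $a\le p(a)$ and $p'(b)\le b$ are proved, so proving a projected claim proves the claim it came from. The true claims left unproved therefore weigh at most $\delta/4+\delta/4+\delta/2$. The cost satisfies

$$Q(n,\delta)\le O(n\delta^{-3})+Q(n/16,\delta/2),$$

which gives $Q(n,\delta)=O(n\delta^{-3})$.

Normalize the weights of the pairs to sum to 1. Give each pair two opposite claims, each with half its weight. With $\delta=1/4$, we prove the order of at least half the weight using $O(n)$ comparisons. Repeating this $\lceil\log(1/\epsilon)\rceil$ times on the remaining pairs proves the theorem. □

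The bound is tight for small $\epsilon\ge1/n$. Take uniform weights, and suppose that at some leaf key $a$ is incomparable with $u_a$ others. At most $\prod_a(u_a+1)\le(2\epsilon n)^n$ orders reach that leaf. Since there are at least $(n/e)^n$ orders, the depth is at least $n\log(1/(2e\epsilon))$.

## 7. Discussion

Several of our ingredients come from earlier work. Solving a random sample and then recursing on the violators is the pattern of Clarkson [1995] and Karger et al. [1995]. The chain-rule step in Lemma 3.5 is the pinning argument of Montanari [2008] and Raghavendra and Tan [2012]. Charging uncertain queries to the entropy of a posterior is standard in active learning [Freund et al. 1997]. The projection in Section 6 follows the Find and Project idea of Khanna, Putterman, and Song, as described by Zadeh [2026], applied here to keys rather than to the endpoints of weighted edges.

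The main new point in Theorem 4.1 is that each bit of entropy is charged only once. A direct sampling argument bounds the number of mispredicted rows by the information gained on the sample. But that information has already paid for the recursive call, and charging it again loses a term at every depth of the recursion. Lemma 3.2 avoids this because its bound does not involve entropy. It limits how many levels are needed at each scale, so the potential $\Phi$ pays for all the uninformative batches.

Our constants are large, and the algorithms may compute for a very long time between comparisons. For MST, Pettie and Ramachandran convert decision-tree bounds into time bounds by splitting the input into tiny subproblems. We do not have such a decomposition for local sorting.

## 8. Conclusion

We have shown that the outcome of any fixed set of comparisons on $n$ keys can be found at an expected cost linear in $n$ and in its entropy. We have also shown that any constant fraction less than 1 of those comparisons, by weight, can be decided deterministically at linear cost.

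Three questions are not settled here. The first is whether Theorem 5.1 holds deterministically. That would imply linear deterministic verification of partial orders, for which Miltersen [2026] gives $O(n\log\log n)$. The second is whether the factor $R$ in Corollary 5.2 can be removed, so that every comparison tree with $L$ leaves can be simulated with $O(n+\log L)$ expected comparisons. The third is whether the linear bound for minimum spanning trees extends to minimum-weight bases of all matroids.

## References

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. 1989. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM 36*, 4, 929–965.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM 42*, 2, 488–499.

Fredman, M. L. 1976. How good is the information theory bound in sorting? *Theoret. Comput. Sci. 1*, 4, 355–361.

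Freund, Y., Seung, H. S., Shamir, E., and Tishby, N. 1997. Selective sampling using the query by committee algorithm. *Mach. Learn. 28*, 133–168.

Goddard, W., Kenyon, C., King, V., and Schulman, L. 1993. Optimal randomized algorithms for local sorting and set-maxima. *SIAM J. Comput. 22*, 2, 272–283.

Graham, R. L., Yao, A. C., and Yao, F. F. 1980. Information bounds are weak in the shortest distance problem. *J. ACM 27*, 3, 428–444.

Guibas, L. J., McCreight, E. M., Plass, M. F., and Roberts, J. R. 1977. A new representation for linear lists. In *Proceedings of the 9th ACM Symposium on Theory of Computing*, 49–60.

Haussler, D., Littlestone, N., and Warmuth, M. K. 1994. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput. 115*, 2, 248–292.

Haussler, D., and Welzl, E. 1987. ε-nets and simplex range queries. *Discrete Comput. Geom. 2*, 127–151.

Karger, D. R., Klein, P. N., and Tarjan, R. E. 1995. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM 42*, 2, 321–328.

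Khanna, Putterman, and Song. 2026. Work on deterministic linear-time minimum spanning trees, cited here through the account in Zadeh [2026].

Komlós, J. 1985. Linear verification for spanning trees. *Combinatorica 5*, 1, 57–65.

Miltersen, P. B. 2026. A deterministic algorithm for finding set maxima using $O(n\log\log n)$ comparisons. arXiv:2612.43638.

Montanari, A. 2008. Estimating random variables from random sparse observations. *Europ. Trans. Telecomm. 19*, 4, 385–403.

Moran, S., and Yehudayoff, A. 2016. A note on average-case sorting. *Order 33*, 23–28.

Pettie, S., and Ramachandran, V. 2002. An optimal minimum spanning tree algorithm. *J. ACM 49*, 1, 16–34.

Raghavendra, P., and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 373–387.

Zadeh, R. B. 2026. Lowerbound for minimum spanning tree. arXiv:2611.40522.
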